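\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Adaptive Error Exponents for Quantum Channels\\ without a Faithful Common Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
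\maketitle

\begin{abstract}
The quantum Chernoff and Hoeffding bounds give the optimal error exponents for discriminating two states. For the adaptive discrimination of quantum channels, these exponents have been found only for special families. We determine them for every pair of finite-dimensional channels without a faithful common part, meaning that some nonzero input vector is annihilated by all operators lying in both Kraus spans. When finite, the exponents are given by the unique viscosity solution of a state-constrained Hamilton--Jacobi equation, whose Hamiltonian consists of the amortized $\alpha$-$z$ R\'enyi divergences of the channels. For the remaining pairs, which include those of full Choi rank, the same formula is an upper bound. It is exact for them too if the two hypotheses may start from different states of fidelity $e^{-o(n)}$, where $n$ is the number of channel calls. As an application, we obtain the exponents of any two distinct amplitude damping channels with damping probabilities in $(0,1)$, and show that their adaptive Chernoff exponent strictly exceeds the parallel one. The main tool is a measurement that uses one qubit of side information to read the spectra of two non-commuting states at once.
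\end{abstract}

\tableofcontents

\section{Introduction}

How quickly can the probability of confusing two quantum devices be made to decay? For devices that emit copies of a fixed state, the answer is the quantum Chernoff bound~\cite{ACM07,NS09}, and the trade-off between the two kinds of error is the quantum Hoeffding bound~\cite{H07,N06}. Both are one-parameter optimizations of Petz--R\'enyi divergences.

When the devices are channels, the discriminator also chooses the inputs, and may prepare each of them from a quantum memory of the earlier outputs. Wilde, Berta, Hirche, and Kaur~\cite{WBHK} introduced amortized channel divergences to bound such adaptive protocols in four asymptotic settings. Two of these are now settled for all finite-dimensional channels. The Stein exponent is the amortized relative entropy~\cite{WW19,FFRS20}, with a strong converse~\cite{GJL26,WY26,SS26}, and the strong converse exponent was found in~\cite{FF21}. Adaptivity gives no advantage in either.

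Much less is known in the other two settings, those of Chernoff and Hoeffding. The exponents have been determined for classical channels~\cite{H09}, classical-quantum channels~\cite{SHW22}, environment-seizable channels~\cite{WBHK}, and certain idempotent channels~\cite{SB26}. In all these cases a non-adaptive protocol is optimal, whereas adaptivity helps in general~\cite{HHLW10,SHW22}. General converse bounds are available~\cite{WBHK,YZ21,KW21}, and it is known when the error vanishes or decays faster than exponentially~\cite{DFY09,VN27}. Matching bounds have been missing~\cite[Section~2.3.4]{SB26}. To our knowledge, even the existence of the limit defining a finite exponent was known only in special cases.

In this paper, we determine both exponents for all pairs of channels that have no \emph{faithful common part}. This means that the channels do not share a quantum operation that occurs with positive probability on every input. The condition holds for distinct amplitude damping channels, and for generic pairs of channels on a $d$-level system whose Kraus ranks add up to at most $d^2$. Let
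\begin{equation}\label{eq:intro-psi}
\Psi(\alpha,1-\alpha,z-1)=(1-\alpha)D^{\mathcal A}_{\alpha,z}(\cN\|\cM),\qquad \alpha\in(0,1),\ z\geq1,
\end{equation}
where $D^{\mathcal A}_{\alpha,z}$ is the amortized $\alpha$-$z$ R\'enyi divergence, and extend $\Psi$ by homogeneity and continuity. If $\Psi$ is infinite, then so are the exponents of such a pair. Otherwise, the problem
\begin{equation}\label{eq:HJ}
\partial_tU=\Psi(\partial_xU,\partial_yU,\partial_wU),\qquad U(0,x,y,w)=\max\{x,y\},
\end{equation}
with the state constraint $w\geq0$, has a unique viscosity solution. Type~I and type~II exponents $s$ and $r$ are jointly achievable if and only if $U(1,-s,-r,0)\geq0$, and the Chernoff exponent is $U(1,0,0,0)$. The same characterization holds for \emph{every} pair of channels if the protocol may start from two different states of fidelity $e^{-o(n)}$, which we call a seed. See Theorem~\ref{thm:main}.

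The variable $w$ measures a resource with no classical counterpart. It records that the discriminator holds one of two pure states of overlap $e^{-w}$. Such a pair lets the discriminator feed different inputs to the two channels, which is the freedom granted in the definition of an amortized divergence. Calls to the channel can produce or consume this resource, but it cannot become negative. The parameter $z-1$ is its price. For two amplitude damping channels we solve \eqref{eq:HJ} explicitly and find a strict advantage of adaptive over parallel protocols. We also give an example in which neither order of optimizing \eqref{eq:intro-psi} over $\alpha$ and $z$ yields the exponent.

Several earlier ideas enter. Duan, Feng, and Ying~\cite{DFY09} tracked pairs of pure states through zero-error protocols. Vence-Nogueira~\cite{VN27} extended this method to classify the possible decay regimes, and our procedure for producing a seed is the amplification found there. Verhagen, Tomamichel, and Haapasalo~\cite{VTH25} showed that $\alpha$-$z$ divergences govern conversions between direct sums of pure pairs. We also use permutation symmetry as in~\cite{CKR09,FF21}, and Blackwell's approachability argument~\cite{B56}, whose connection to differential games is due to Vieille~\cite{V92}. The main new step reduces an arbitrary pair of mixed states to pure pairs, in both directions and with only polynomial loss.

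Section~\ref{sec:notation} fixes notation and Section~\ref{sec:settings} defines the tasks. Section~\ref{sec:amortized} develops the amortized $\alpha$-$z$ divergences. Section~\ref{sec:blocks} proves matching bounds for a block of calls, and Section~\ref{sec:main} combines them into the main theorem. Examples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}

\subsection{Setup}

All systems are finite-dimensional and logarithms are natural. We fix channels $\cN$ and $\cM$ from $A$ to $B$, and write $\cK_\cN$ and $\cK_\cM$ for the linear spans of their Kraus operators. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the channels, and they may change from line to line.

\begin{definition}
The \emph{span condition} holds if $I_A\in\operatorname{span}\{T^\dagger S:S\in\cK_\cN,\,T\in\cK_\cM\}$. A \emph{faithful common part} is a completely positive map $\mathcal C$ with $\mathcal C^\dagger(I)>0$ such that $\cN-\mathcal C$ and $\cM-\mathcal C$ are completely positive.
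\end{definition}

The Kraus operators of any map dominated by both channels lie in $\cK_\cN\cap\cK_\cM$. Conversely, a basis of this intersection, scaled down sufficiently, defines such a map. Hence there is no faithful common part if and only if some nonzero vector is annihilated by all of $\cK_\cN\cap\cK_\cM$.

We use $\psi$ both for a unit vector and for its projection. The \emph{overlap} of a pure pair $(\psi,\phi)$ is $|\langle\phi|\psi\rangle|^2$. Pure pairs of equal overlap are isometrically equivalent. A pair of overlap $cc'$ can therefore be split into a tensor product of pairs of overlaps $c$ and $c'$, and a channel can raise an overlap to any larger value.

We use Jordan's lemma in the following form. Let $P,Q$ be projections, and let $\theta_1\geq\theta_2\geq\cdots$ be the nonzero singular values of $QP$. Then $(P,Q)$ is the direct sum of pure pairs $(e_l,f_l)$ with $\langle f_l|e_l\rangle=\theta_l$ and a pair of mutually orthogonal projections.

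\subsection{Quantum divergences}

Let $\bbS=\{p\in[0,1]^3:p_1+p_2+p_3=1\}$. For $p\in\bbS$, put $q=2/(p_1+p_2)\in[2,\infty]$, and let $q'$ be the conjugate index. For positive semi-definite $\rho,\sigma$, define
\begin{equation}
F_p(\rho,\sigma)\coloneqq\big\|\sigma^{p_2/2}\rho^{p_1/2}\big\|_q^2,
\end{equation}
where $\|\cdot\|_q$ is the Schatten norm and a zeroth power is a support projection. For $p=(\alpha,1-\alpha,z-1)/z$, the $\alpha$-$z$ R\'enyi divergence~\cite{AD15} is $D_{\alpha,z}=\frac{z}{\alpha-1}\log F_p$. The Petz--R\'enyi divergence is the case $z=1$.

The function $F_p$ is multiplicative under tensor products and invariant under a common isometry. It is nondecreasing in each argument, by operator monotonicity of powers in $[0,1]$. For a pure pair of overlap $c$ and weights $a,b>0$, we have $F_p(a\psi,b\phi)=a^{p_1}b^{p_2}c$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
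\|\sqrt\sigma\sqrt\rho\|_1^2\leq(\tr\rho)^{1-p_1}(\tr\sigma)^{1-p_2}F_p(\rho,\sigma)\leq\tr\rho\,\tr\sigma.
\end{equation}
The left-hand side is the fidelity.

\section{Settings for adaptive channel discrimination}\label{sec:settings}

\subsection{Protocols and seeds}

We use the adaptive protocols of~\cite{WBHK}. The discriminator makes $n$ calls to the unknown channel, applies arbitrary channels to its memory and the latest output between calls, and ends with a binary measurement. The type~I error $\alpha_n$ is the probability of rejecting $\cN$ when it is present, and the type~II error $\beta_n$ is that of rejecting $\cM$ when it is present.

In the standard setting, the initial state does not depend on the hypothesis. In the \emph{seeded} setting, the memory starts in a state $\rho_n$ under $\cN$ and a state $\sigma_n$ under $\cM$. These may be chosen freely, provided that their fidelity is $e^{-o(n)}$. Such a seed has Chernoff exponent zero on its own.

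\subsection{Error exponents -- Chernoff and Hoeffding}

A pair $(s,r)\in\mathbb R^2$ is \emph{achievable} if some sequence of protocols has $\alpha_n\leq e^{-ns+o(n)}$ and $\beta_n\leq e^{-nr+o(n)}$. The Chernoff and Hoeffding exponents are
\begin{equation}
\xi\coloneqq\lim_{n\to\infty}-\frac1n\log\inf(\alpha_n+\beta_n),\qquad
B(r)\coloneqq\lim_{n\to\infty}-\frac1n\log\inf\{\alpha_n:\beta_n\leq e^{-nr}\},
\end{equation}
when the limits exist. Protocols are unseeded unless we say otherwise.

\subsection{Weighted error probabilities}

For positive semi-definite $\rho,\sigma$, let $P_n(\rho,\sigma)$ be the infimum of $\alpha_n\tr\rho+\beta_n\tr\sigma$ over $n$-call protocols whose memory starts in the normalized versions of $\rho$ and $\sigma$. The following properties are immediate. The function $P_n$ is nondecreasing in each argument, jointly homogeneous of degree one, and nonincreasing in $n$. It is additive over direct sums, vanishes on orthogonal pairs, and cannot decrease when one channel is applied to both arguments. Finally, $P_{n+m}(\rho,\sigma)$ is the infimum of $P_n$ over the pairs reachable from $(\rho,\sigma)$ with $m$ calls.

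For a pure pair of overlap $c$, write $P_n[a,b,c]\coloneqq P_n(a\psi,b\phi)$. This is nondecreasing in $a$, $b$, and $c$. We use the coordinates
\begin{equation}\label{eq:coords}
\bx=(x,y,w)=(-\log ac,\,-\log bc,\,-\log c)\in\bbH\coloneqq\mathbb R^2\times[0,\infty),
\end{equation}
and define
\begin{equation}
G_n(\bx)\coloneqq-\log P_n[a,b,c],\qquad u_n(\bx)\coloneqq\tfrac1nG_n(n\bx),\qquad\be\coloneqq(0,0,1).
\end{equation}
Thus $p\cdot\bx=-\log(a^{p_1}b^{p_2}c)$ for $p\in\bbS$, and
\begin{equation}
u_n(-s,-r,0)=-\tfrac1n\log\inf\big(e^{ns}\alpha_n+e^{nr}\beta_n\big).
\end{equation}

\begin{lemma}\label{lem:basic}
The function $G_n(x,y,w)$ is nondecreasing in $n,x,y,w$, and satisfies $G_n(x+v,y+v,w)=G_n(x,y,w)+v$. Under the span condition,
\begin{equation}\label{eq:apriori}
\max\{x,y\}\leq G_n(\bx)\leq\max\{x,y\}+Cn+\log2.
\end{equation}
\end{lemma}

\begin{proof}
Only monotonicity in $w$ and \eqref{eq:apriori} need proof. Run a protocol while keeping aside a pure pair $(\psi',\phi')$ of overlap $c'$. If the verdict is $\cN$, test the spare system with the projection $\psi'$ and reverse the verdict if the test fails. Proceed symmetrically for the verdict $\cM$. This multiplies both errors by $c'$. Hence $P_n[a,b,cc']\leq c'P_n[a,b,c]$, which is monotonicity in $w$. Together with $P_0[a,b,1]=\min\{a,b\}$, it gives the lower bound.

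For the upper bound we follow~\cite{YZ21}. Let $V,W$ be Stinespring isometries of $\cN,\cM$. The span condition provides an operator $Z$ between their environments with $W^\dagger(I_B\otimes Z)V=I_A$. The final vectors $\psi_n,\phi_n$ of a purified protocol then satisfy $\langle\phi_n|Z^{\otimes n}|\psi_n\rangle=\langle\phi|\psi\rangle$. Splitting the left-hand side according to the verdict gives $\sqrt c\leq\|Z\|_\infty^n(\sqrt{\alpha_n}+\sqrt{\beta_n})$. Therefore $P_n[a,b,c]\geq\frac12\min\{a,b\}\,c\,\|Z\|_\infty^{-2n}$.
\end{proof}

\section{Amortized \texorpdfstring{$\alpha$-$z$}{alpha-z} divergences}\label{sec:amortized}

\subsection{Definition}

We apply the amortization of~\cite{WBHK} to $-\log F_p$.

\begin{definition}
For $p\in\bbS$, let
\begin{equation}\label{eq:Psi}
\Psi(p)\coloneqq\sup_{\rho_{RA},\sigma_{RA}}\log\frac{F_p(\rho_{RA},\sigma_{RA})}{F_p(\cN(\rho_{RA}),\cM(\sigma_{RA}))},
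\end{equation}
where the supremum is over non-orthogonal states and all reference systems $R$. We extend $\Psi$ to $[0,\infty)^3$ by homogeneity of degree one.
\end{definition}

This agrees with \eqref{eq:intro-psi}. Taking $\rho=\sigma$ and using \eqref{eq:holder} shows that $\Psi\geq0$.

\subsection{Pure components of a pair of states}

Let $\rho=\sum_i\lambda_iP_i$ and $\sigma=\sum_j\mu_jQ_j$ be spectral decompositions over the distinct nonzero eigenvalues. A \emph{component} of $(\rho,\sigma)$ is a triple
\begin{equation}
(a,b,c)=(k\lambda_i,\,k\mu_j,\,\theta_k^2),
\end{equation}
where $\theta_k>0$ is the $k$th largest singular value of $Q_jP_i$. In the next two lemmas, $\rho$ and $\sigma$ are non-orthogonal positive semi-definite operators with at most $g$ distinct nonzero eigenvalues each. We set $h=1+\log\operatorname{rank}\rho$, and maxima are taken over components.

\begin{lemma}\label{lem:components}
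For every $p\in\bbS$,
\begin{equation}\label{eq:components}
\max a^{p_1}b^{p_2}c\ \leq\ F_p(\rho,\sigma)\ \leq\ g^4h\max a^{p_1}b^{p_2}c.
\end{equation}
For every component, there is a pure pair $(\psi,\phi)$ of overlap at least $c$, on an extension by a system $R'$, with $a\tr_{R'}\psi\leq\rho$ and $b\tr_{R'}\phi\leq\sigma$. In particular, $P_n(\rho,\sigma)\geq P_n[a,b,c]$.
\end{lemma}

\begin{proof}
We have $\sigma^{p_2/2}\rho^{p_1/2}=\sum_{i,j}\lambda_i^{p_1/2}\mu_j^{p_2/2}Q_jP_i$. Each term is a compression of the sum, so the norm of the sum lies between the largest norm of a term and $g^2$ times that number. Since $\sum_{k\leq\operatorname{rank}\rho}1/k\leq h$, we also have
\[
\max_kk^{2/q}\theta_k^2\leq\|Q_jP_i\|_q^2\leq h\max_kk^{2/q}\theta_k^2.
\]
This proves \eqref{eq:components}. For the second claim, take $\psi=k^{-1/2}\sum_{l\leq k}|l\rangle e_l$ and $\phi=k^{-1/2}\sum_{l\leq k}|l\rangle f_l$, using the Jordan decomposition of $(P_i,Q_j)$.
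\end{proof}

The last inequality of Lemma~\ref{lem:components} can be reversed at the cost of a little overlap. The proof implements, as a physical measurement, the joint spectral labels that Nussbaum and Szko{\l}a~\cite{NS09} use as a device in their converse.

\begin{lemma}[Joint spectral measurement]\label{lem:joint}
Let $(\psi,\phi)$ be a pure pair of overlap $c_0\leq g^{-2}$. Then
\begin{equation}
P_n(\rho\otimes\psi,\sigma\otimes\phi)\leq gh\max P_n[a,b,g^2c_0c].
\end{equation}
\end{lemma}

\begin{proof}
Pad both lists of projections with zeros to length $g$. Choose unit vectors with $\langle\phi'|\psi'\rangle=g\langle\phi|\psi\rangle$. For $e\in\supp\rho$ and $f\in\supp\sigma$, prescribe
\begin{equation}
e\otimes\psi\mapsto\frac1{\sqrt g}\sum_{i,j}|i,j\rangle\otimes P_ie\otimes\psi',\qquad
f\otimes\phi\mapsto\frac1{\sqrt g}\sum_{i,j}|i,j\rangle\otimes Q_jf\otimes\phi'.
\end{equation}
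Inner products within each family are preserved. Across the families, the inner product of the images is $\frac1g\sum_{i,j}\langle f|Q_jP_i|e\rangle\langle\phi'|\psi'\rangle=\langle f|e\rangle\langle\phi|\psi\rangle$. The prescription therefore extends to a single isometry.

Apply this isometry and measure $(i,j)$. The result is the direct sum of the pairs $\frac1g(\lambda_iP_i\otimes\psi',\mu_jQ_j\otimes\phi')$. By Jordan's lemma, additivity, and homogeneity, its value of $P_n$ is
\[
\frac1g\sum_{i,j}\sum_k\frac1k\,P_n[k\lambda_i,k\mu_j,g^2c_0\theta_k^2].
\]
The claim follows.
\end{proof}

\subsection{Approximation by convex programs}

The reference system in \eqref{eq:Psi} is unbounded. We now show that $\Psi$ is approximated at an explicit rate by finite convex programs, and that pure inputs to a block of calls nearly attain it.

Fix $m\geq1$, let $R\simeq A$, and put $g=(m+1)^{|A|^2|B|^2}$. The permutation-invariant operators on $R^mB^m$ form an algebra of dimension at most $g$, so each of them has at most $g$ distinct singular values. There is a permutation-invariant state $\omega$ on $R^m$ such that $\tau\leq g\omega$ for every permutation-invariant state $\tau$~\cite{CKR09}. In particular, $\omega\geq e^{-Cm}I$. Set
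\[
\Omega=(\omega^{1/2}\otimes I)\sum_i|i\rangle_{R^m}|i\rangle_{A^m},\qquad\rho_m=\cN^{\otimes m}(\Omega),\qquad\sigma_m=\cM^{\otimes m}(\Omega).
\]
The nonzero eigenvalues of $\rho_m$ and $\sigma_m$ are at least $e^{-Cm}$. Define
\begin{equation}\label{eq:program}
f_m(p)\coloneqq\min\Big\{\big\|\sigma_m^{p_2/2}L\rho_m^{p_1/2}\big\|_q^2:\ L\text{ an operator on }R^m,\ \tr[L\omega]=1\Big\}.
\end{equation}

\begin{prop}\label{prop:program}
If the span condition fails, then some non-orthogonal pure inputs give orthogonal outputs after one call, and $\Psi=\infty$ on $\bbS$. If it holds, then $\Psi$ is finite and continuous, and
\begin{equation}\label{eq:sandwich}
-\log f_m(p)\leq m\Psi(p)\leq-\log f_m(p)+8\log g.
\end{equation}
In that case, for every $m$ and $p\in\bbS$, there are pure inputs $\psi,\phi$ of overlap $c_1\geq e^{-Cm}$ such that $\cN^{\otimes m}(\psi)$ and $\cM^{\otimes m}(\phi)$ have the same nonzero spectra as $\rho_m$ and $\sigma_m$, and
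\begin{equation}\label{eq:pure-inputs}
F_p\big(\cN^{\otimes m}(\psi),\cM^{\otimes m}(\phi)\big)\leq g^8c_1e^{-m\Psi(p)}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Pure inputs.} Let $L$ be optimal in \eqref{eq:program}, and write the contraction $L/\|L\|_\infty$ as $V_2^\dagger V_1$ with isometries $V_1,V_2$ on the reference. The inputs $\psi=V_1\Omega$ and $\phi=V_2\Omega$ have overlap $c_1=\|L\|_\infty^{-2}$. Their outputs are $V_1\rho_mV_1^\dagger$ and $V_2\sigma_mV_2^\dagger$, for which $F_p=c_1f_m(p)$. Applying \eqref{eq:Psi} to one call at a time gives the first inequality in \eqref{eq:sandwich}.

Let $J_\cN,J_\cM$ be the unnormalized Choi operators, and put $\Lambda(X)=J_\cM^{1/2}(X\otimes I_B)J_\cN^{1/2}$. The span condition says exactly that the trace vanishes on $\ker\Lambda$, that is, $I\in(\ker\Lambda)^\perp$. For $X=\omega^{1/2}L\omega^{1/2}$, polar decomposition shows that $\Lambda^{\otimes m}(X)$ and $\sigma_m^{1/2}L\rho_m^{1/2}$ determine each other and have the same singular values. If the span condition fails, then $f_1=0$, which proves the first claim.

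Assume now that it holds. The operators $\sigma_m^0L\rho_m^0$ with $L$ feasible form an affine space that avoids zero. On it, \eqref{eq:program} minimizes a squared norm that depends continuously on $p$. Hence $f_m$ is positive and continuous. Projecting $X$ onto $((\ker\Lambda)^\perp)^{\otimes m}$ changes neither its trace nor the objective. After this projection, H\"older's inequality gives
\[
\|X\|_2\leq e^{Cm}\|\Lambda^{\otimes m}(X)\|_1\leq e^{Cm}\sqrt{f_m(p)}\leq e^{Cm},
\]
where the last step uses the feasible point $L=I$. We may thus assume $c_1\geq e^{-Cm}$. It remains to prove the second inequality in \eqref{eq:sandwich}. That inequality gives \eqref{eq:pure-inputs}, and it exhibits $\Psi$ on $\bbS$ as a uniform limit of continuous functions.

\emph{A decomposition of the identity.} By the Hahn--Banach theorem, there is an operator $Z$ on $R^mB^m$ with $\|Z\|_{q'}^2\leq1/f_m(p)$ and
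\begin{equation}\label{eq:dual}
\tr_{B^m}\big[\rho_m^{p_1/2}Z\sigma_m^{p_2/2}\big]=\omega.
\end{equation}
By averaging, we take $Z$ permutation invariant. Write $\rho_m=\sum_i\lambda_iP_i$ and $\sigma_m=\sum_j\mu_jQ_j$, and split each $P_iZQ_j$ according to its distinct nonzero singular values. This gives at most $g^3$ pieces, indexed by $\iota$, of the form $\zeta_\iota\sum_{l=1}^{k_\iota}|e_l\rangle\langle f_l|$. They satisfy
\begin{equation}\label{eq:piece}
\zeta_\iota^2\,k_\iota^{\,2-p_1-p_2}\leq\|Z\|_{q'}^2\leq1/f_m(p).
\end{equation}
Let $\lambda_\iota,\mu_\iota$ be the eigenvalues belonging to piece $\iota$. Since $\Omega$ has full Schmidt rank, there are operators $S_\iota,T_\iota$ from $A^m$ to $B^m$ and an index register such that $S_\iota\Omega=\sum_le_l\otimes|l\rangle$ and $T_\iota\Omega=\sum_lf_l\otimes|l\rangle$. Then $\tr_{B^m}\sum_l|e_l\rangle\langle f_l|=\omega^{1/2}(T_\iota^\dagger S_\iota)^{\mathsf T}\omega^{1/2}$, so \eqref{eq:dual} becomes
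\begin{equation}\label{eq:identity}
\sum_\iota\zeta_\iota\lambda_\iota^{p_1/2}\mu_\iota^{p_2/2}\,T_\iota^\dagger S_\iota=I_{A^m}.
\end{equation}
The projection $\sum_l|e_l\rangle\langle e_l|$ is at most $\rho_m/\lambda_\iota$. Hence the map obtained by applying $S_\iota$ and tracing out the index is dominated by $\cN^{\otimes m}/\lambda_\iota$ in the completely positive order. This projection is also permutation invariant, so its marginal on $R^m$ is at most $gk_\iota\omega$. Hence $S_\iota^\dagger S_\iota\leq gk_\iota I$. The same statements hold for $T_\iota$, with $\cM$ and $\mu_\iota$.

\emph{The upper bound.} Let $\rho,\sigma$ be any states allowed in \eqref{eq:Psi}, and let $n=\ell m$. Take a component $(a,b,c)$ of $(\rho^{\otimes n},\sigma^{\otimes n})$, with its vectors $\psi,\phi$ from Lemma~\ref{lem:components}. Expand $\langle\phi|\psi\rangle$ using the $\ell$th tensor power of \eqref{eq:identity}. There are at most $g^{3\ell}$ terms. Consider one of them, with $S=S_{\iota_1}\otimes\cdots\otimes S_{\iota_\ell}$ and similarly $T$.

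After the indices and $R'$ are traced out, $S\psi$ has a marginal that is at most $\cN(\rho)^{\otimes n}/(a\prod\lambda_\iota)$ and has trace at most $\prod gk_\iota$. The analogous bounds hold for $T\phi$. By Uhlmann's theorem, \eqref{eq:holder}, and monotonicity of $F_p$,
\[
|\langle T\phi|S\psi\rangle|^2\leq a^{-p_1}b^{-p_2}F_p(\cN(\rho),\cM(\sigma))^n\prod\big[(gk_\iota)^{2-p_1-p_2}\lambda_\iota^{-p_1}\mu_\iota^{-p_2}\big].
\]
Including the coefficients in \eqref{eq:identity}, using \eqref{eq:piece}, and summing the terms gives
\[
a^{p_1}b^{p_2}c\leq\big(g^8/f_m(p)\big)^{\ell}\,F_p(\cN(\rho),\cM(\sigma))^n.
\]
By \eqref{eq:components}, the best component makes the left-hand side at least $F_p(\rho,\sigma)^n$ divided by a polynomial in $n$. Take $\ell$th roots and let $\ell\to\infty$.
\end{proof}

\section{Matching bounds for a block of channel calls}\label{sec:blocks}

In Sections~\ref{sec:conv}--\ref{sec:compare} we assume the span condition. We write $K$ for a sufficiently large constant depending only on the channels, and $|\cdot|$ for the Euclidean norm. By \eqref{eq:coords}, multiplying $(a,b,c)$ entrywise by $(a',b',c')$ translates $\bx$ by
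\begin{equation}\label{eq:move}
\bv=-(\log a'c',\log b'c',\log c'),\qquad\text{and then}\qquad p\cdot\bv=-\log(a'^{\,p_1}b'^{\,p_2}c').
\end{equation}
If $\log a'$, $\log b'$, and $p\cdot\bv$ are all $O(m)$, then $|\bv|=O(m)$.

\subsection{Converse bound}\label{sec:conv}

\begin{lemma}\label{lem:converse}
For all $n\geq0$, $m\geq1$, $p\in\bbS$, and $\bx\in\bbH$, there is $\bv$ with $|\bv|\leq Km$ and $\bx+\bv\in\bbH$ such that
\begin{equation}
G_{n+m}(\bx)\leq G_n(\bx+\bv),\qquad p\cdot\bv\leq m\Psi(p)+K\log(m+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $(a,b,c)$ correspond to $\bx$, and let $(\psi,\phi)$ have overlap $c$. Choose a protocol whose weighted error is at most $2P_{n+m}[a,b,c]$. By keeping all discarded systems, we may assume that it uses isometries between calls. Let $\rho,\sigma$ be its normalized states after $m$ calls, so that $P_n(a\rho,b\sigma)\leq2P_{n+m}[a,b,c]$.

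We first remove very small eigenvalues, by a padding similar to that in~\cite[Appendix~A.2]{VN27}. Add a three-valued flag and start from $(|0\rangle+|1\rangle)\otimes\psi/\sqrt2$ and $(|0\rangle+|2\rangle)\otimes\phi/\sqrt2$, which have overlap $c/4$. Coherently controlled on the flag, run the given protocol for flag $0$, and feed in halves of fresh maximally entangled states otherwise. Let $\rho',\sigma'$ be the states after $m$ calls. Measuring the flag shows that
\[
P_n(a\rho',b\sigma')\leq\tfrac12P_n(a\rho,b\sigma)\leq P_{n+m}[a,b,c].
\]
Take minimal Stinespring dilations. Under either hypothesis, the state of the $m$ environments dominates one half of the $m$th tensor power of a fixed full-rank state. The global state is pure, so all nonzero eigenvalues of $\rho'$ and $\sigma'$ are at least $e^{-Cm}$. Telescoping \eqref{eq:Psi}, as in the meta-converse of~\cite{WBHK}, gives $F_p(\rho',\sigma')\geq\frac c4e^{-m\Psi(p)}$.

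Round the nonzero eigenvalues down to powers of two. This does not increase $P_n$, and it reduces $F_p$ by a factor of at most two. Lemma~\ref{lem:components} now applies with $g,h=O(m)$. It yields a component $(a_*,b_*,c_*)$ with $a_*,b_*\in[e^{-Cm},1]$ and
\[
P_n[aa_*,bb_*,c_*]\leq P_{n+m}[a,b,c],\qquad a_*^{p_1}b_*^{p_2}\,\frac{c_*}c\geq(m+1)^{-C}e^{-m\Psi(p)}.
\]
Decrease $c_*$ until the second inequality is an equality. This preserves the first. Now use \eqref{eq:move} with the multipliers $(a_*,b_*,c_*/c)$.
\end{proof}

\subsection{Achievability bound}

\begin{lemma}\label{lem:direct}
For all $n\geq0$, $m\geq1$, $p\in\bbS$, and $\bx\in\bbH$ with $w\geq Km$, there is $\bv$ with $|\bv|\leq Km$ such that
\begin{equation}
G_{n+m}(\bx)\geq G_n(\bx+\bv),\qquad p\cdot\bv\geq m\Psi(p)-K\log(m+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $(a,b,c)$ correspond to $\bx$. Split the initial pair into the inputs of Proposition~\ref{prop:program}, of overlap $c_1$, and a spare pair of overlap $c/c_1$. For $K$ large, this is possible and $c/c_1\leq g^{-2}$. Make $m$ parallel calls and apply Lemma~\ref{lem:joint}, with $h=O(m)$. For some component $(a_*,b_*,c_*)$ of the output pair,
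\[
P_{n+m}[a,b,c]\leq P_n[aa',bb',cc'],\qquad(a',b',c')=(gha_*,\,ghb_*,\,g^2c_*/c_1).
\]
We have $a_*,b_*\in[e^{-Cm},1]$. By \eqref{eq:components} and \eqref{eq:pure-inputs},
\[
a'^{\,p_1}b'^{\,p_2}c'\leq g^{11}h\,e^{-m\Psi(p)}.
\]
Increase $c'$ until equality holds. Then $\log c'=O(m)$, so $cc'\leq1$ for $K$ large, and the bound on $P_{n+m}$ is preserved. Conclude with \eqref{eq:move}.
\end{proof}

\subsection{Comparison of different protocol lengths}\label{sec:compare}

The two lemmas involve the same function $\Psi$. This allows a protocol of one length to keep pace with the best protocol of any other length.

\begin{prop}\label{prop:compare}
There is a constant $C_0$ such that, with $\delta_N=C_0(\log N/N)^{1/3}$,
\begin{equation}
u_n(\bx)\leq u_{n'}(\bx+\delta_N\be)+\delta_N\qquad\text{for all }n,n'\geq N\geq3\text{ and }\bx\in\bbH.
\end{equation}
\end{prop}

\begin{proof}
Put $k=\lceil(N/\log N)^{2/3}\rceil$, $m=\lceil n/k\rceil$, and $m'=\lfloor n'/k\rfloor$. Starting from $\bx_0=\bx$ and $\bx_0'=\bx+\delta_N\be$, we construct points $\bx_j,\bx_j'\in\bbH$ for $j\leq k$. Let $\bd_j=\bx_j-\bx_j'+\delta_N\be$, let $\bd_j^+$ be its entrywise positive part, and put $D_j=|\bd_j^+|$.

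At step $j$, choose $p\in\bbS$ proportional to $\bd_j^+$, or arbitrarily if $D_j=0$. Apply Lemma~\ref{lem:converse} at $n\bx_j$ with block length $m$, and Lemma~\ref{lem:direct} at $n'\bx_j'$ with block length $m'$. They provide the next points, with
\begin{align*}
G_{(k-j)m}(n\bx_j)&\leq G_{(k-j-1)m}(n\bx_{j+1}),\\
G_{(k-j)m'}(n'\bx_j')&\geq G_{(k-j-1)m'}(n'\bx_{j+1}').
\end{align*}
Both $m/n$ and $m'/n'$ are within $1/N$ of $1/k$. The increment $\Delta=\bd_{j+1}-\bd_j$ therefore satisfies $|\Delta|\leq3K/k$ and $\bd_j^+\cdot\Delta\leq\eps D_j$, where $\eps=C\log N/N$. Hence
\[
D_{j+1}^2\leq|\bd_j^++\Delta|^2\leq D_j^2+2\eps D_j+(3K/k)^2.
\]
By induction, $D_j\leq j\eps+3K\sqrt j/k$.

Choose $C_0$ so that $\delta_N\geq k\eps+4K/\sqrt k+1/N$. Then $w_j'\geq\delta_N-D_j\geq K/k$ at every step, which justifies each use of Lemma~\ref{lem:direct}. Finally, Lemma~\ref{lem:basic} gives
\[
u_n(\bx)\leq\max\{x_k,y_k\}+\tfrac1N\leq\max\{x_k',y_k'\}+\delta_N\leq u_{n'}(\bx+\delta_N\be)+\delta_N.\qedhere
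\]
\end{proof}

\subsection{Producing a seed}

The following lemma is a form of the amplification discovered in~\cite{VN27}. We include a proof, which does not use the span condition.

\begin{lemma}\label{lem:seed}
Suppose that the channels have no faithful common part, and let $n\geq2$ and $1\leq W\leq n$. There is an unseeded procedure with at most $CW\log n$ calls whose two possible outputs are within trace distance $e^{-n^2}$ of the respective members of a pure pair of overlap $e^{-W}$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector annihilated by $\cK_\cN\cap\cK_\cM$. On $\cK_\cN\oplus\cK_\cM$, the linear map $(S,T)\mapsto(Sv,Tv)$ vanishes whenever $S-T$ does. Hence $\|Sv\|^2+\|Tv\|^2\leq C\|S-T\|_2^2$.

Let $0<\delta\leq\frac12$, let $\Phi$ be maximally entangled between $A$ and a reference, and let $\chi_\pm$ be unit vectors with inner product $1-\delta$. Using orthogonal sectors of the reference, set
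\[
\psi_\pm=\sqrt{1-\delta}\,v\ \oplus\ \sqrt\delta\,\Phi\otimes\chi_\pm.
\]
These inputs have inner product $1-\delta^2$. There is $\kappa\in(0,\frac12]$, depending only on the channels, such that for all $S\in\cK_\cN$ and $T\in\cK_\cM$,
\[
\|S\psi_+-T\psi_-\|^2\geq\frac\delta{|A|}\Big[(1-\delta)\|S-T\|_2^2+\delta\|S\|_2^2+\delta\|T\|_2^2\Big]\geq\kappa\delta\big(\|S\psi_+\|^2+\|T\psi_-\|^2\big).
\]
Unit vectors in the supports of $\cN(\psi_+)$ and $\cM(\psi_-)$ thus have inner products of modulus at most $1-\kappa\delta$. As in~\cite{DFY09}, measure the Jordan block of the two support projections and raise the overlap within the block. One call has then converted a pure pair with inner product $1-\delta^2$ into one with inner product $1-\kappa\delta$.

By iteration, $l$ calls convert the inner product $1-\kappa^22^{-2^l}$ into $1-\kappa^2/2$. If this procedure is started from the first of its two input vectors under both hypotheses, the outputs change by at most $2^{-2^{l-1}}$ in trace distance. Run it $\lceil W/\kappa^2\rceil$ times, with $l=O(\log n)$ large enough for the total error to be at most $e^{-n^2}$. The ideal outputs have overlap at most $e^{-W}$, which we raise to $e^{-W}$.
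\end{proof}

\section{Exact Chernoff and Hoeffding exponents}\label{sec:main}

\subsection{Main result}

We interpret \eqref{eq:HJ} in the viscosity sense~\cite{CL83}, with Soner's formulation of the state constraint~\cite{S86}.

\begin{definition}\label{def:viscosity}
Let $U:[0,\infty)\times\bbH\to\mathbb R$ be continuous and nondecreasing in $x,y,w$. Below, $\varphi$ ranges over $C^1$ functions and $\nabla$ is the gradient in $\bx$.
\begin{itemize}
\item $U$ is a \emph{subsolution} if $U\leq\max\{x,y\}+Ct$ for some $C$, and $\partial_t\varphi\leq\Psi(\nabla\varphi)$ at every local maximum of $U-\varphi$ with $t>0$ and $w\geq0$.
\item $U$ is a \emph{supersolution} if $U\geq\max\{x,y\}-Ct$ for some $C$, and $\partial_t\varphi\geq\Psi(\nabla\varphi)$ at every local minimum of $U-\varphi$ with $t>0$ and $w>0$.
\end{itemize}
A \emph{solution} of \eqref{eq:HJ} is a function with both properties.
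\end{definition}

Extrema are taken relative to the domain. Monotonicity ensures that $\nabla\varphi\in[0,\infty)^3$ at these points, so that $\Psi(\nabla\varphi)$ is defined.

\begin{theorem}\label{thm:main}
Let $\cN,\cM$ be finite-dimensional channels. If the span condition holds, then \eqref{eq:HJ} has a unique solution $U$, and we set $E(s,r)=U(1,-s,-r,0)$. Otherwise, set $E=+\infty$.
\begin{enumerate}
\item A pair $(s,r)$ is achievable by seeded protocols if and only if $E(s,r)\geq0$. A seed consisting of one qubit suffices. If $E(s,r)<0$, then no protocols, seeded or not, achieve $(s,r)$ even along a subsequence of lengths.
\item If the channels have no faithful common part, then $(s,r)$ is achievable without a seed if and only if $E(s,r)\geq0$. The Chernoff exponent exists and equals $E(0,0)$. For all but countably many $r>0$, the Hoeffding exponent exists and
\begin{equation}\label{eq:hoeffding}
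B(r)=\sup\{s:E(s,r)\geq0\}.
\end{equation}
If the span condition also holds, then for fixed $s,r$,
\begin{equation}\label{eq:rate}
-\frac1n\log\inf\big(e^{ns}\alpha_n+e^{nr}\beta_n\big)=E(s,r)+O\big(n^{-1/3}\log^{4/3}n\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
If the span condition fails, Proposition~\ref{prop:program} gives a fixed pure seed with which one call discriminates perfectly. In the absence of a faithful common part, Lemma~\ref{lem:seed} then gives unseeded errors of at most $e^{-n^2}$ for large $n$. We assume the span condition from now on.

\emph{Construction of $U$.} Define
\[
u(\bx)=\inf_{\eps>0}\limsup_{n\to\infty}u_n(\bx+\eps\be),\qquad U(t,\bx)=t\,u(\bx/t)\ \ (t>0),\qquad U(0,\bx)=\max\{x,y\}.
\]
By Lemma~\ref{lem:basic}, $U$ is nondecreasing in $x,y,w$, is $1$-Lipschitz in $(x,y)$ for the maximum norm, and satisfies $0\leq U-\max\{x,y\}\leq Ct$. It is right-continuous in $w$ by construction. Sending either length to infinity in Proposition~\ref{prop:compare} gives
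\begin{equation}\label{eq:two-sided}
u_n(\bx)\leq u(\bx+\delta_n\be)+\delta_n,\qquad u(\bx)\leq u_n(\bx+2\delta_n\be)+\delta_n.
\end{equation}
Consequently, if $k_n/n\to t$ and $\bx_n\to\bx$ in $\bbH$, then
\begin{equation}\label{eq:limits}
\limsup_n\tfrac1nG_{k_n}(n\bx_n)\leq U(t,\bx),\qquad\liminf_n\tfrac1nG_{k_n}(n\bx_n)\geq U(t,\bx-\eps\be),
\end{equation}
the latter for $0<\eps\leq w$. (For $t=0$, use \eqref{eq:apriori}.) Since $G_n$ is nondecreasing in $n$, it follows that $U$ is nondecreasing in $t$. For $\lambda\geq1$, homogeneity now gives
\[
U(t,\bx)\leq U(\lambda t,x,y,\lambda w)=\lambda U(t,x/\lambda,y/\lambda,w)\leq U(t,\bx)+(\lambda-1)(Ct+2|x|+2|y|).
\]
So $U$ is continuous in $t>0$ and in $w>0$. It is therefore continuous and monotone in each variable separately on its whole domain, which implies joint continuity. In particular, the sequence in \eqref{eq:limits} converges to $U(t,\bx)$ when $w>0$.

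\emph{The equation.} Fix $p\in\bbS$ and $0<\eta<t$. Apply Lemma~\ref{lem:converse} to $G_{\lfloor nt\rfloor}(n(\bx+\eps\be))$ with $m=\lfloor n\eta\rfloor$. Let $n\to\infty$ and then $\eps\to0$, along subsequences on which the rescaled displacements converge. We obtain $\bv$ with $|\bv|\leq K$, $\bx+\eta\bv\in\bbH$, and
\begin{equation}\label{eq:dpp}
U(t,\bx)\leq U(t-\eta,\bx+\eta\bv),\qquad p\cdot\bv\leq\Psi(p).
\end{equation}
Suppose that $U-\varphi$ has a local maximum at $(t,\bx)$, and choose $p$ so that $\nabla\varphi$ is a nonnegative multiple of $p$. For small $\eta$,
\[
0\leq\varphi(t-\eta,\bx+\eta\bv)-\varphi(t,\bx)\leq\eta\big(\Psi(\nabla\varphi)-\partial_t\varphi\big)+o(\eta).
\]
Thus $U$ is a subsolution. When $w>K\eta$, Lemma~\ref{lem:direct} gives \eqref{eq:dpp} with both inequalities reversed, and the same argument shows that $U$ is a supersolution. Uniqueness follows from Lemma~\ref{lem:comparison} in the appendix.

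\emph{Seeded protocols.} Let $\bx=(-s,-r,0)$. By Uhlmann's theorem, a seed of fidelity $e^{-nw_n}$ is obtained by a partial trace from a pure pair of that overlap. Any protocol with this seed therefore satisfies
\[
-\tfrac1n\log\big(e^{ns}\alpha_n+e^{nr}\beta_n\big)\leq w_n+u_n(\bx+w_n\be),
\]
and the supremum over protocols with a pure seed equals the right-hand side. If $w_n\to0$, the upper limit is at most $E(s,r)$, by \eqref{eq:limits}. For $w_n=2\delta_n$, the lower limit of the right-hand side is at least $E(s,r)$, by \eqref{eq:two-sided}. This proves the first statement.

\emph{Unseeded protocols.} Suppose that there is no faithful common part, and put $\eps_n=\delta_n\log n$. Constants may now depend on $s,r$. Apply Lemma~\ref{lem:seed} with $W=2n\delta_n$. For $n$ large and $k\geq Cn\eps_n$,
\[
P_{n+k}[e^{ns},e^{nr},1]\leq P_n[e^{ns},e^{nr},e^{-W}]+(e^{ns}+e^{nr})e^{-n^2}.
\]
By \eqref{eq:apriori}, the last term is eventually smaller than the one before it. With Lemma~\ref{lem:basic}, this yields
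\begin{equation}\label{eq:unseed}
u_n(\bx+2\delta_n\be)\leq u_{n+k}(\bx)+O(k/n).
\end{equation}
Given a large total length $N$, write $N=n+k$ with an admissible $k=O(N\eps_N)$. Then \eqref{eq:two-sided} and \eqref{eq:unseed} give $u(\bx)\leq u_N(\bx)+O(\eps_N)$.

Conversely, Proposition~\ref{prop:compare}, the inequality $\delta_n\leq2\delta_{2n}$, and \eqref{eq:unseed} at length $2n$ give $u_n(\bx)\leq u_{n'}(\bx)+O(\eps_n)$ for some $n'\geq2n$. Iterate this. The errors sum to $O(\eps_n)$, and the upper limit along the resulting sequence is at most $u(\bx)$. This proves \eqref{eq:rate}, and with it the claims about achievability and $\xi$.

Finally, let $b(r)$ denote the right-hand side of \eqref{eq:hoeffding}. The upper limit in the definition of $B(r)$ is at most $b(r)$, and the lower limit is at least $b(r')$ for every $r'>r$. The monotone function $b$ is right-continuous outside a countable set.
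\end{proof}

\begin{remark}\label{rem:seed}
The hypothesis of the second statement cannot be dropped, even under the span condition. Let $D=\diag(1,\frac12)$ and $0<\eps<\frac14$. Consider the two channels with qubit input
\[
\rho\mapsto\eps\rho\ \oplus\ (1-\eps)D\rho D\ \oplus\ (1-\eps)\tr[(I-D^2)\rho]\,|i\rangle\langle i|,\qquad i=0,1.
\]
With probability at least $4^{-n}$, only the first two summands occur. An unseeded protocol learns nothing in that event, so $\alpha_n+\beta_n\geq4^{-n}$. With the seed $(|0\rangle\pm2|1\rangle)/\sqrt5$ as input, each call either reveals the channel or, with probability $\eps$, returns the seed. The seeded errors are therefore at most $\eps^n$.
\end{remark}

\subsection{Explicit bounds}

Write $H(\alpha,z)\coloneqq\Psi(\alpha,1-\alpha,z-1)$ for $\alpha\in[0,1]$ and $z\geq1$.

\begin{corollary}\label{cor:bounds}
Assume the span condition. For every affine function $\hat z:[0,1]\to[1,\infty)$,
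\begin{equation}\label{eq:bounds}
\sup_\alpha\inf_{z\geq1}\big[H(\alpha,z)-\alpha s-(1-\alpha)r\big]\leq E(s,r)\leq\max_\alpha\big[H(\alpha,\hat z(\alpha))-\alpha s-(1-\alpha)r\big].
\end{equation}
If $\Psi$ is convex, then $E(s,r)=\max\{\inf_zH(1,z)-s,\ \inf_zH(0,z)-r\}$.
\end{corollary}

\begin{proof}
The function $\alpha x+(1-\alpha)y+t\inf_zH(\alpha,z)$ is a subsolution, since the gradient of any test function has the form $(\alpha,1-\alpha,z-1)$ with $z\geq1$. Let $M$ be the right-hand side of \eqref{eq:bounds}. The function
\[
\max\big\{x+(\hat z(1)-1)w+t(s+M),\ y+(\hat z(0)-1)w+t(r+M)\big\}
\]
is a supersolution, since the derivative of any test function is a convex combination of the derivatives of its two affine pieces. Apply Lemma~\ref{lem:comparison} at $(1,-s,-r,0)$. If $\Psi$ is convex, the maximum defining $M$ is attained at $\alpha\in\{0,1\}$, and optimizing $\hat z(0)$ and $\hat z(1)$ makes the bounds meet.
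\end{proof}

If $H(\alpha,\cdot)$ is smallest at $z=1$ for each $\alpha$, the bounds also meet. They then take the form familiar from states, with amortized Petz--R\'enyi divergences.

\section{Single-letter examples}\label{sec:examples}

\subsection{Channels that announce their Kraus operator}

Suppose that $\cN(\rho)=\sum_j|j\rangle\langle j|\otimes N_j\rho N_j^\dagger$ and $\cM(\rho)=\sum_j|j\rangle\langle j|\otimes M_j\rho M_j^\dagger$, with nonzero $N_j,M_j$. Rank-one measurements are of this form. The reference system can then be removed from $\Psi$.

\begin{prop}\label{prop:flagged}
For such channels, under the span condition,
\begin{equation}\label{eq:flagged}
e^{-\Psi(p)}=\inf_{\rho,\sigma,X}\Big\|\Big(a_j^{(p_1-1)/2}\,b_j^{(p_2-1)/2}\,\tr[M_j^\dagger N_jX]\Big)_j\Big\|_{\ell_q}^2,\qquad p\in\bbS.
\end{equation}
Here $\rho,\sigma$ are positive definite states on $A$, $X$ is any operator on $A$ with trace one, $a_j=\tr[N_j\rho N_j^\dagger]$, and $b_j=\tr[M_j\sigma M_j^\dagger]$.
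\end{prop}

\begin{proof}
Take non-orthogonal pure inputs with marginals $\rho,\sigma$, and put $X=\tr_R|\psi\rangle\langle\phi|/\langle\phi|\psi\rangle$. The objective is then the factor by which one call multiplies $F_p$. Entries with $a_jb_j=0$ count as zero and have $\tr[M_j^\dagger N_jX]=0$, so singular marginals can be approximated by positive definite ones. Conversely, every feasible triple arises from pure inputs, because the block matrix $\left(\begin{smallmatrix}\rho&\eps X\\\eps X^\dagger&\sigma\end{smallmatrix}\right)$ is positive for small $\eps>0$. The infimum $f$ in \eqref{eq:flagged} is thus the best factor for pure inputs, and $f\geq e^{-\Psi(p)}$.

A call maps a direct sum of weighted pure pairs to another such sum. On these sums, $F_p$ is the $\ell_{q/2}$ norm of its values on the summands. Hence $m$ calls on pure inputs multiply $F_p$ by at least $f^m$. Letting $m\to\infty$ in \eqref{eq:pure-inputs} gives $f\leq e^{-\Psi(p)}$.
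\end{proof}

\subsection{Amplitude damping channels}

The amplitude damping channel with damping probability $\gamma$ has Kraus operators $\diag(1,\sqrt{1-\gamma})$ and $\sqrt\gamma\,|0\rangle\langle1|$. It is a standard test case for converse bounds on adaptive discrimination~\cite{PLLP19}. Write $d(\cdot\|\cdot)$ for the binary relative entropy.

\begin{theorem}\label{thm:AD}
Let $\cN,\cM$ be amplitude damping channels with damping probabilities $0<\gamma_0<\gamma_1<1$. Put
\[
\bar\gamma=1-\sqrt{(1-\gamma_0)(1-\gamma_1)},\qquad\ell=\log\frac{\bar\gamma^2}{\gamma_0\gamma_1},
\]
and let $\tau_*$ be the unique solution of $d(\tau\|\gamma_0)=\tau\ell$ in $(\gamma_0,\gamma_1)$. Then $(s,r)$ is achievable without a seed if and only if
\begin{equation}
s\leq\tau_*\ell\qquad\text{or}\qquad r\leq\log\big(1-\gamma_0+\bar\gamma^2/\gamma_1\big).
\end{equation}
The Chernoff exponent is $\xi=\tau_*\ell$. It strictly exceeds the best exponent of parallel protocols with arbitrary entangled inputs.
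\end{theorem}

\begin{proof}
Encoding the input as $|i\rangle\mapsto|i\rangle_R|i\rangle_A$ and measuring the parity of $RB$ implements the version of the channel that announces its Kraus operator. Discarding the announcement recovers the original channel. We may therefore work with the announcing versions. Their Kraus spans intersect in the line spanned by the damping operator, which annihilates $|0\rangle$, so there is no faithful common part. Moreover, $M_0^\dagger N_0+e^{\ell/2}M_1^\dagger N_1=I$, so the span condition holds.

In \eqref{eq:flagged}, the numbers $k_j=\tr[M_j^\dagger N_jX]$ range over the line $k_0+e^{\ell/2}k_1=1$. The probabilities $a=a_1$ and $b=b_1$ range over $(0,\gamma_0)$ and $(0,\gamma_1)$. Duality of $\ell_q$ and $\ell_{q'}$, followed by the Gibbs variational principle, gives
\begin{align*}
\Psi(p)&=\sup_{a,b}\frac2{q'}\log\Big[\big((1-a)^{1-p_1}(1-b)^{1-p_2}\big)^{q'/2}+\big(e^\ell a^{1-p_1}b^{1-p_2}\big)^{q'/2}\Big]\\
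&=\sup_{a,b}\max_{\tau\in[0,1]}\big[\tau\ell-(1-p_1)d(\tau\|a)-(1-p_2)d(\tau\|b)\big]=\max_{\tau\in[0,1]}p\cdot\bv(\tau).
\end{align*}
Here
\[
\bv(\tau)=\big(\tau\ell-d_1(\tau),\ \tau\ell-d_0(\tau),\ \tau\ell-d_0(\tau)-d_1(\tau)\big),
\]
where $d_i(\tau)=d(\tau\|\gamma_i)$ for $\tau\geq\gamma_i$ and $d_i(\tau)=0$ otherwise. Thus $\Psi$ is convex. The entries of $\bv$ are concave in $\tau$, so Corollary~\ref{cor:bounds} and the minimax theorem give
\[
E(s,r)=\max_{\tau:\,v_3(\tau)\geq0}\max\{v_1(\tau)-s,\ v_2(\tau)-r\}.
\]

Direct calculation gives
\begin{equation}\label{eq:AD-identity}
\tau\ell=d(\tau\|\gamma_0)+d(\tau\|\gamma_1)-2d(\tau\|\bar\gamma).
\end{equation}
Since $\gamma_0<\bar\gamma<\gamma_1$, we find $v_3(0)=0$, $v_3(\bar\gamma)=d(\bar\gamma\|\gamma_1)>0$, and $v_3(\gamma_1)=-2d(\gamma_1\|\bar\gamma)<0$. By concavity, the feasible set is $[0,\tau_*]$, with $\bar\gamma<\tau_*<\gamma_1$. On this set $v_1=\tau\ell$ has maximum $\tau_*\ell$, and $v_2\leq v_1$. The concave function $v_2$ vanishes at $0$ and at $\tau_*$, so its unconstrained maximum $\log(1-\gamma_0+\gamma_0e^\ell)$ is feasible. Theorem~\ref{thm:main} now gives the achievable region and $\xi$.

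For parallel protocols, note that $\sum_jM_j^\dagger N_j=\diag(1,f)$ with $f=1-\bar\gamma+\sqrt{\gamma_0\gamma_1}<1$. The purified outputs of any parallel input have inner product at least $f^n$, so $\alpha_n+\beta_n\geq f^{2n}/2$. By \eqref{eq:AD-identity}, the parallel exponent is at most
\[
-2\log f=\min_\tau\big[d(\tau\|\gamma_0)+d(\tau\|\gamma_1)\big]\leq\bar\gamma\ell<\tau_*\ell.\qedhere
\]
\end{proof}

For $\gamma_0=0.2$ and $\gamma_1=0.6$, for instance, $\xi\approx0.228$, while no parallel protocol exceeds $0.185$.

\subsection{No optimization over \texorpdfstring{$\alpha$ and $z$}{alpha and z} in either order suffices}

One might hope to replace \eqref{eq:HJ} by one of the two natural optimizations of $H$. Both can fail for the same channels.

\begin{prop}
There are channels satisfying the span condition, without a faithful common part, for which
\begin{equation}
\sup_\alpha\inf_{z\geq1}H(\alpha,z)<\xi<\inf_{z\geq1}\max_\alpha H(\alpha,z).
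\end{equation}
\end{prop}

\begin{proof}
Let $\eps=e^{-T}$ and let $A$ be a qutrit. Take five announced Kraus operators $N_j=\sqrt{a_j}V_j$ and $M_j=\sqrt{b_j}W_j$, with probability vectors beginning
\[
(a_1,\dots,a_4)=\tfrac14(\eps^2,1,\eps^4,\eps^3),\qquad(b_1,\dots,b_4)=\tfrac14(1,\eps^2,\eps^2,\eps^5).
\]
Choose the isometries $V_j,W_j$ so that the contractions $Z_j=W_j^\dagger V_j$ are
\[
Z_1=Z_2=\sqrt\eps\diag(1,1-\eps,1-\eps^2),\quad Z_3=\sqrt\eps\,|1\rangle\langle1|,\quad Z_4=\eps|2\rangle\langle2|,\quad Z_5=0.
\]
These are strict contractions, so the Kraus spans intersect trivially. Their span contains $I$. The first four numbers $\tr[Z_jX]$ are $\eps^{1/2}k_1$, $\eps^{1/2}k_1$, $\eps^{-1/2}k_3$, and $\eps^{-1}k_4$, subject only to $k_1+k_3+k_4=1$.

In \eqref{eq:flagged}, we can set any one of $k_1,k_3,k_4$ to one and the others to zero. On the other hand, one of them always has modulus at least $1/3$. With $\chi=2\alpha-1$ and $\zeta=z-1$, this gives
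\[
TH_0\leq H\leq TH_0+z\log36,\qquad H_0=2+\max\{\zeta-|\chi|,\ \chi-\zeta,\ -\chi-2\zeta\}.
\]
Taking $\zeta=|\chi|$ shows that $\sup_\alpha\inf_zH\leq2T+8$. Taking $\chi\in\{0,1\}$ shows that $\inf_z\max_\alpha H\geq\frac52T$. Corollary~\ref{cor:bounds}, with $\zeta=(3+\chi)/7$, gives $\xi\leq\frac{17}7T+8$.

For a lower bound, first make $2l+l_0$ calls with input $|0\rangle$, where $l_0$ is a large constant. Outcomes other than $1$ and $2$ leave orthogonal states. Each of the other $2^{2l+l_0}$ branches leaves a pure pair of overlap $\eps^{2l+l_0}$. Then make $l$ calls with $k_3=1$, $k_1=k_4=0$ if outcome $1$ was at least as frequent as outcome $2$, and with $k_4=1$, $k_1=k_3=0$ otherwise. Each such call has just one outcome with non-orthogonal states, and it multiplies the overlap by at most $\eps^{-2}$. It can be made whenever the overlap is below a fixed constant, which the choice of $l_0$ guarantees. Every surviving branch contributes an error of at most $\min\{a,b\}c\leq4^{-3l-l_0}\eps^{7l}$. Hence $\xi\geq\frac73T$, and any $T>112$ proves the claim.
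\end{proof}

\section{Conclusion \& Outlook}\label{sec:conclusion}

Amortized divergences were introduced as converse bounds. We have shown that the amortized $\alpha$-$z$ divergences determine the adaptive Chernoff and Hoeffding exponents exactly for channels without a faithful common part, and for all finite-dimensional channels when a seed of fidelity $e^{-o(n)}$ is allowed. The passage from divergences to exponents requires a Hamilton--Jacobi equation because a protocol must produce pure-state distinguishability before spending it.

We have not determined the unseeded exponents of general channels with a faithful common part, such as channels of full Choi rank. For them Theorem~\ref{thm:main} gives an upper bound, and Remark~\ref{rem:seed} shows that it can be strict. A solution would have to account for the impurity of the seeds that such channels can produce. It also remains open to find the true order of the remainder in \eqref{eq:rate}, and to extend the results to energy-constrained bosonic channels.

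\appendix

\section{Comparison principle}

The following is the standard doubling-of-variables argument~\cite{CL83,S86}, adapted to Definition~\ref{def:viscosity}.

\begin{lemma}\label{lem:comparison}
Assume the span condition. If $U_1$ is a subsolution and $U_2$ is a supersolution, then $U_1\leq U_2$.
\end{lemma}

\begin{proof}
Suppose not. By continuity, there are $\delta,\gamma>0$ and a point with $U_1(t_0,\bx_0)-U_2(t_0,\bx_0+\delta\be)>2\gamma$. Fix $T>t_0$. For $0\leq t<T$, $t'\geq0$, $w\geq0$, and $w'\geq-\delta$, consider
\[
\Xi=U_1(t,\bx)-U_2(t',\bx'+\delta\be)-\frac{\varrho^2}{2\eps}-\frac\kappa{T-t}-\eta\sqrt{1+|\bx|^2},
\]
where $\varrho$ is the distance between $(t,\bx)$ and $(t',\bx')$. For a fixed small $\kappa>0$ and all small $\eta>0$, we have $\sup\Xi\geq\gamma$ for every $\eps>0$.

The first two terms together are at most $2Ct+(C+1)\varrho$, so the supremum is attained. At a maximizer,
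\[
\gamma+\frac{\varrho^2}{2\eps}\leq2Ct+(C+1)\varrho.
\]
Hence $\varrho=O(\sqrt\eps)$ uniformly in $\eta$, and $t$ stays bounded away from zero as $\eps\to0$. Fix $\eps$ so small that $t,t'>0$ and $w'>-\delta$ at every maximizer. With $p=(\bx-\bx')/\eps$, the two viscosity inequalities give
\[
\frac{t-t'}\eps+\frac\kappa{T^2}\leq\Psi\Big(p+\frac{\eta\bx}{\sqrt{1+|\bx|^2}}\Big),\qquad\frac{t-t'}\eps\geq\Psi(p).
\]
As $\eta\to0$, the vector $p$ stays bounded. By Proposition~\ref{prop:program}, $\Psi$ is uniformly continuous on bounded subsets of $[0,\infty)^3$. Subtracting the inequalities therefore gives $\kappa/T^2\leq0$, a contradiction.
\end{proof}

\end{document}
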